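# Depth-First Branch-and-Bound on Random Linear and Multiplicative 0-1 Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze depth-first branch-and-bound on 0-1 knapsack problems with $n$ items. The weights and costs are independent and uniform on $(0,1]$, and the right-hand side is a fixed fraction of the expected total weight. For a linear objective, we prove that the textbook algorithm generates $n^{1+o(1)}$ nodes in expectation, both in the covering form and in the packing form of Horowitz and Sahni. The exponent is optimal. We also minimize a product of $m$ affine functions, defined on a random partition of the variables, each with constant term $\delta n/m$. If $\delta>1/6$, a depth-first algorithm with Lagrangian bounds generates polynomially many nodes with high probability, and the polynomial does not depend on $m$. If $\delta<1/6$ and $m$ is fixed, there are right-hand sides for which, with high probability, every way of branching on variables with these bounds needs exponentially many nodes.

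**Key words:** Multiplicative programming, 0-1 knapsack problem, depth-first search, branch-and-bound algorithm, Lagrangian relaxation, average-case analysis.

## 1. Introduction

We study the problem

$$
(\mathrm P)\quad\left|\ \begin{array}{ll}
\text{minimize}&\displaystyle\prod_{i=1}^m\Big(\sum_{j\in N_i}c_jx_j+d\Big)\\
\text{subject to}&\displaystyle\sum_{j=1}^n a_jx_j\ge b,\qquad x\in\{0,1\}^n,
\end{array}\right.
$$

where the groups $N_1,\dots,N_m$ partition the items and $1\le m\le n$. The data are random. All $a_j$ and $c_j$ are independent and uniform on $(0,1]$, each item independently joins a uniformly chosen group, and

$$k=n/m,\qquad d=\delta k,\qquad b=\alpha n/2\tag{1.1}$$

for constants $0<\alpha<1$ and $\delta>0$. The limit $\delta=\infty$ stands for the ordinary knapsack problem with objective $\sum_jc_jx_j$.

Kuno [13] introduced (P) in search of multiplicative programs that remain tractable when $m$ is large. He combined a Lagrangian bound with the depth-first search commonly used for linear knapsack problems, and reported good performance on random instances. That search is the algorithm of Horowitz and Sahni [12]; see also [17]. It needs only linear memory and is very fast on uniform random data. As far as we know, however, no polynomial bound on its tree has been proved, even for a linear objective.

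The existing theory concerns other algorithms. Lueker [15] showed that the expected integrality gap is $O(\log^2n/n)$, and this estimate led to special enumeration schemes [9, 11]. Beier and Vöcking obtained expected polynomial time by dynamic programming [2], and $n\,\mathrm{polylog}\,n$ expected time by a core algorithm [3]. Dey, Dubey and Molinaro [7] proved that branch-and-bound has polynomial size with good probability; see [5, 6, 8] for extensions. All four of these papers use the *best-bound* rule, which never branches on a node whose bound is worse than the optimum. Depth-first search lacks this property and can be arbitrarily bad on general trees [4]. It starts from a greedy incumbent, and a small integrality gap does not say how soon a good one is found.

In this paper, we prove three results for the model (1.1).

1. For the linear objective, the depth-first algorithm generates $n^{1+o(1)}$ nodes in expectation, in the covering and in the packing form (Theorems 5.6 and 5.7).
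2. For $\delta>1/6$ and every $m$, a depth-first algorithm with Lagrangian bounds generates at most $n^C$ nodes with probability at least $1-1/n$, where $C$ depends only on $\alpha$ and $\delta$ (Theorem 4.7).
3. For $\delta<1/6$, fixed $m$ and suitable $\alpha$, the same bounds need $2^{\Omega(n)}$ nodes with high probability, whatever the rules for choosing variables and nodes (Theorem 4.8).

The first two rest on one observation: a large part of the tree would contain, early in the search order, a solution that prunes the rest of it.

For products, our algorithm is a variant of Kuno's. It uses the optimal multiplier and a fixed branching order, and it omits his interval constraints on the factors. We make no claim about his original code, about the expected tree size for products, or about $\delta=1/6$.

Sections 2 and 3 describe the relaxation and the algorithm. Section 4 treats products, and Section 5 treats the linear objective.

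## 2. Relaxations

We identify a 0-1 vector with a set $X$ of items. We write $a(X)=\sum_{j\in X}a_j$, and similarly for other item data, and we put $[t]=\{1,\dots,t\}$. The ratios $r_j=c_j/a_j$ are almost surely distinct. After taking logarithms, (P) asks to minimize

$$f(X)=\sum_{i=1}^mF\big(c(X\cap N_i)\big),\qquad F(y)=d\log(1+y/d),$$

subject to $a(X)\ge b$. For $\delta=\infty$ we put $F(y)=y$. The function $f$ is increasing and submodular, and $F'\le1$.

If the items of $J_+$ are fixed at one and those of $J_0$ at zero, the Lagrangian bound is

$$\mathrm{LB}=\max_{\lambda\ge0}\ \min\{f(X)+\lambda(b-a(X))\mid J_+\subseteq X,\ X\cap J_0=\emptyset\}.\tag{2.1}$$

For $\delta=\infty$ this is the linear programming bound.

List the items of a group by increasing ratio, and plot the points $(a(X),F(c(X)))$ for the initial segments $X$. The *critical multiplier* $\lambda_j$ is the slope of their lower convex hull over the interval that belongs to item $j$. Put

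$$S(\lambda)=\{j\mid\lambda_j\le\lambda\},\qquad \mu_j=\frac{f(S(\lambda)\cup\{j\})-f(S(\lambda))}{a_j}\quad(j\notin S(\lambda)).$$

The chain of sets $S(\lambda)$ is an instance of the decomposition of Fujishige [10].

**Lemma 2.1.** *Let $\lambda\ge0$.*

*(a) The set $S(\lambda)$ minimizes $f(X)-\lambda a(X)$, and $f(S(\lambda))=\sum_{j\in S(\lambda)}\lambda_ja_j$. In group $N_i$ it consists of the items with $r_j\le\lambda(1+c(S(\lambda)\cap N_i)/d)$.*

*(b) If $X\subseteq S(\lambda)$ and $Y\cap S(\lambda)=\emptyset$, then $f(X\cup Y)\ge f(X)+\sum_{j\in Y}\lambda_ja_j$. In particular $\mu_j\ge\lambda_j$.*

*(c) If $X\supseteq S(\lambda)$ and $H\cap X=\emptyset$, then $f(X\cup H)\le f(X)+\sum_{j\in H}\mu_ja_j$.*

*Proof:* (a) Consider one group and a minimizer $X^*$, with $y^*=c(X^*)$. Since $F$ lies below its tangent at $y^*$, the set $X^*$ minimizes $F'(y^*)c(X)-\lambda a(X)$, and every minimizer of this linear function also minimizes the original one. Thus the initial segment $\{j\mid r_j\le\lambda/F'(y^*)\}$ is a minimizer containing $X^*$. The longest optimal initial segment is the hull vertex $S(\lambda)$, and the shortest is $\{j\mid\lambda_j<\lambda\}$. Now take $X^*=S(\lambda)$.

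(b) Split $Y$ according to the values of $\lambda_j$, and add the parts in increasing order. Let $Y'$ be the part with value $\lambda'$, and let $S'=\{j\mid\lambda_j<\lambda'\}$. By submodularity, $Y'$ increases $f$ by at least $f(S'\cup Y')-f(S')$. This is at least $\lambda'a(Y')$, because $S'$ is a minimizer at $\lambda'$.

(c) This follows from submodularity. □

Part (a) also gives

$$r_j/(1+c(N_i)/d)\le\lambda_j\le r_j\qquad(j\in N_i).\tag{2.2}$$

## 3. The algorithm

Number the items by increasing $\lambda_j$, breaking ties by $r_j$. A *node* $(t,S)$ fixes the items of $S\subseteq[t]$ at one and the other items of $[t]$ at zero.

```
algorithm DEPTH_FIRST;
begin
  z := ∞;  SEARCH(0, ∅)
end;

procedure SEARCH(t, S);
begin
  if a(S) ≥ b then z := min{z, f(S)}
  else if a(S) + a({t+1,...,n}) ≥ b and LB(t, S) < z then
  begin
    SEARCH(t+1, S ∪ {t+1});
    SEARCH(t+1, S)
  end
end;
```

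We count arithmetic operations and logarithms at unit cost. The proof of Lemma 2.1(a) applies to the free items of any node. Hence (2.1) is a continuous knapsack problem whose items are the hull edges, and after an initial sorting it can be solved in $O(n)$ time [1]. For $\delta=\infty$, a binary search on partial sums takes $O(\log n)$ time. The memory is $O(n)$.

Let $\nu$ be the number of nodes. A node is *branched* if it makes the two recursive calls. We say that $X$ *precedes* $X'$ if the least element of $X\triangle X'$ lies in $X$.

**Lemma 3.1.** *Let $(t,S)$ be branched and let $X'\cap[t]=S$. Every feasible set $X$ that precedes $X'$ satisfies $f(X)\ge\mathrm{LB}(t,S)$.*

*Proof:* If $X\cap[t]=S$, this is weak duality. Otherwise $X$ extends a node whose search was completed earlier, so that $f(X)\ge z>\mathrm{LB}(t,S)$. □

## 4. Products of affine functions

Put $\ell=\log n$. The letter $C$ denotes large constants that depend only on $\alpha$ and $\delta$, and $n$ is large.

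Unless stated otherwise, we let the number of items be Poisson with mean $n$, keeping (1.1). Conditioning on exactly $n$ items multiplies the probability of an event by at most $3\sqrt n$. The groups are now independent Poisson processes, each of intensity $ka\,da\,dr$ on $a\le\min\{1,1/r\}$. For a Poisson process $\mathcal X$ of intensity $\mu$, we use the Mecke formula [14]:

$$\mathbb E\sum_{\xi\in\mathcal X}g(\xi,\mathcal X)=\int\mathbb E\,g(\xi,\mathcal X\cup\{\xi\})\,d\mu(\xi).$$

There are constants $0<\lambda_-<\lambda_+$ such that, with probability $1-e^{-n/C}$,

$$a(S(\lambda_-))<b/2,\qquad a(S(\lambda_+))>b.\tag{4.1}$$

This follows from (2.2) and Chernoff's bound, since the groups with more than $Ck$ items hold at most $b/4$ items in all with that probability. Let $\Lambda=[\lambda_-/2,\lambda_++2]$. In Sections 4.1–4.3 we assume $1/6<\delta\le\infty$.

### 4.1. Distribution of the critical multipliers

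For $\lambda\in\Lambda$ define

$$p_j=n|\lambda_j-\lambda|,\qquad e_j=p_ja_j,\qquad q_j=n(\mu_j-\lambda)\quad(j\notin S(\lambda)).$$

We call $p_j$ the *price* of $j$. Outside $S(\lambda)$ we have $p_j\le q_j$. For a measurable function $P\ge0$ on $(0,1]$, put $V(P)=\int_0^1aP(a)\,da$ and

$$N^+(P)=|\{j\mid p_j\le P(a_j)\}|,\qquad N^-(P)=|\{j\notin S(\lambda)\mid q_j\le P(a_j)\}|.$$

**Proposition 4.1.** *There are constants $K\ge1$ and $0<a_0\le1/(2\max\Lambda)$ such that, for all $m$, $\lambda\in\Lambda$ and $u>0$,*

$$\Pr\{N^+(P)>K(V(P)+u)\}\le e^{-u}.\tag{4.2}$$

*If $P\le n$ and $P(a)=0$ for $a>a_0$, then also*

$$\Pr\{N^-(P)<V(P)/K-u\}\le e^{-u}.\tag{4.3}$$

For $\delta=\infty$ the two counts are Poisson, with means at most $2V(P)$ and exactly $V(P)$. So let $\delta<\infty$, and consider a single group.

Let $\Pi$ be its number of items, $\Theta=1+\Pi/d$, and $y(r)$ the total cost of its items with ratio at most $r$. Define

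$$Z_\lambda(r)=r-\lambda(1+y(r)/d).$$

Let $T(\lambda)$ be the first zero of $Z_\lambda$, and let $T'(\lambda)=\sup\{r\mid Z_\lambda(r)\le0\}$. For $\lambda\le0$ put $T(\lambda)=0$. If we reveal the items by increasing ratio, $T(\lambda)$ is a stopping time. The threshold in Lemma 2.1(a) is a zero of $Z_\lambda$, so it lies between $T(\lambda)$ and $T'(\lambda)\le\lambda\Theta$.

**Lemma 4.2.** *For bounded $0<\lambda'\le\lambda''$ and for $\xi\ge C(\lambda''-\lambda')$,*

$$\Pr\{T'(\lambda'')-T(\lambda')>\xi\}\le Ce^{-k\xi/C}.$$

*Proof:* The function $\kappa(r)=\mathbb E\,y(r)/k$ equals $r^2/6$ for $r\le1$ and $1/2-1/(3r)$ for $r\ge1$. Thus $r\kappa'-\kappa\le1/6$. Since $\delta>1/6$, we have $r\kappa'\le(1-\eta)(\delta+\kappa)$ for some $\eta>0$. Integration gives, for $r>T=T(\lambda')$,

$$\frac{\delta+\kappa(r)}{\delta+\kappa(T)}\le(r/T)^{1-\eta}\le1+(1-\eta)\frac{r-T}{T}.$$

With probability $1-Ce^{-k/C}$, we have $\Pi\le2k$ and $d+y(r)\ge(1-\eta/2)k(\delta+\kappa(r))$ for all $r$. Since $\lambda'/d=T/(d+y(T))$, it then follows that

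$$\lambda'k(\kappa(r)-\kappa(T))/d\le(1-\eta/2)(r-T).$$

Suppose that $Z_{\lambda''}(r)\le0$ for some $r>T+\xi$. Then

$$r-T\le(\lambda''-\lambda')\Theta+\lambda'(y(r)-y(T))/d,$$

and the first term on the right is at most $\eta(r-T)/4$. Hence the martingale $y(r)-y(T)-k(\kappa(r)-\kappa(T))$ exceeds $k(r-T)/C$ at some $r>T+\xi$. Its jumps are at most one and occur at rate at most $k/2$. By the exponential maximal inequality, this has probability at most $e^{-k\xi/C}$.

This proves the lemma for bounded $\xi$. For large $\xi$, use $T'\le\lambda''\Theta$ and the Poisson tail of $\Pi$. □

Let $J(\rho)=(T(\lambda-\rho),T'(\lambda+\rho)]$. Apply Lemma 4.2 to the values $\rho=i/k\le\lambda/2$, and use $T'(\lambda+\rho)\le(\lambda+\rho)\Theta$ for larger $\rho$. We obtain a random variable $\Psi\ge1$ with

$$|J(\rho)|\le C\Theta(\rho+\Psi/k)\quad\text{for all }\rho>0,\qquad\Pr\{\Psi>u\}\le Ce^{-u/C}.\tag{4.4}$$

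*Proof of Proposition 4.1:* Put $\rho=P/n$ and $x=V(P)/m=k\int a\rho(a)\,da$. By independence of the groups, it suffices to find a constant $\gamma>0$ such that the counts in one group satisfy

$$\mathbb E\,e^{\gamma N^+}\le e^{Cx},\qquad\mathbb E\,e^{-N^-}\le e^{-x/C}.\tag{4.5}$$

*Upper estimate, $x\ge1$.* Let $\rho^+=C(\rho+1/k)$, and let $\hat N\ge N^+$ count the items with $r_j\in J(\rho^+(a_j))$. If $\Psi\le u$ and $\Pi\le2k$, these items lie in the region

$$0<r-T(\lambda-\rho^+(a))\le C(\rho^+(a)+u/k).$$

This region is predictable and has total intensity $v\le C(x+u)$. Its count therefore has exponential moment at most $e^{(e-1)v}$. Also $\hat N\le\Pi$ and $\Pr\{\Pi>\max(2k,u)\}\le e^{-u/C}$. Thus

$$\Pr\{\hat N>C(x+u)\}\le Ce^{-u/C}\qquad(u\ge1),$$

which gives the estimate for $x\ge1$.

*Upper estimate, $x<1$.* Let $\mathcal X^\tau$ be the group $\mathcal X$ with all costs multiplied by $e^{\tau/k}$, where $0\le\tau\le1$. A change of variables, given $\Pi$, shows that

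$$\mathbb E\,g(\mathcal X)\le\mathbb E[e^{\Pi/k}g(\mathcal X^\tau)]\qquad\text{for every }g\ge0.$$

The logarithm of every chord slope, and hence $\log\lambda_j$, grows with $\tau$ at a rate between $1/(ek\Theta)$ and $1/k$. So item $j$ is counted by $N^+$ for a set of $\tau$ of measure at most $C\Theta\min\{1,k\rho(a_j)\}$. It is counted for some $\tau$ only if it is *near*, meaning that $|\lambda_j-\lambda|\le\rho(a_j)+\lambda/k$.

Inserting one item replaces $Z_\lambda$ by a function between $Z_{\lambda(1+1/d)}$ and $Z_\lambda$. After the insertion, all near items therefore have ratios in the intervals $J(\rho^+(a_j))$ computed before it. Now use $e^{\gamma N^+}-1\le\gamma N^+e^{\gamma N^+}$, average over $\tau$, and apply the Mecke formula and (4.4):

$$\mathbb E\,e^{\gamma N^+}-1\le C\,\mathbb E\big[e^{\Pi/k}\Theta^2\Psi e^{\gamma\hat N}\big]\int a\min\{1,k\rho(a)\}\,(k\rho(a)+1)\,da\le Cx.$$

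The expectation is bounded for small $\gamma$, by Hölder's inequality.

*Lower estimate, large $x$.* Write $T=T(\lambda)\ge\lambda$. Choose a constant $C'$ such that $\Pr\{T>C'\}\le\min\{1/4,e^{-k/C}\}$, and take $a_0$ small in terms of $C'$. For an item with $r_j>T$, put

$$\mu_j'=\frac{F(y(T)+c_j)-F(y(T))}{a_j}\le\frac{\lambda r_j}{T}\le\lambda+r_j-T.$$

If $j\notin S(\lambda)$, then $\mu_j\le\mu'_j$.

Consider the items with $k\rho(a_j)\ge x$ and $\rho(a_j)/2<r_j-T\le\rho(a_j)$. Given $T\le C'$, their number is Poisson with mean at least $x/4$. All of them are counted by $N^-$ unless $T'(\lambda)-T>x/(2k)$. By Lemma 4.2 and $x\le k$, we get $\mathbb E\,e^{-N^-}\le Ce^{-x/C}$. This settles all $x$ above some constant.

*Lower estimate, bounded $x$.* For a large constant $C''$, with probability at least $1/2$,

$$T\le C',\qquad T'(\lambda(1+1/d))\le T+C''/k.$$

These inequalities survive the deletion of all items with ratios in $(T,T+C''/k]$. So with probability at least $e^{-C''/2}/2$ they hold and this interval is empty.

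In that case, insert an item of weight $a\le a_0$ with $\lambda<\mu'\le\lambda+\rho(a)$. The new set $S(\lambda)$ consists of the items with ratio at most $T$, possibly together with the new item. The latter is impossible because $\mu'>\lambda$. Thus the new item is counted by $N^-$. Its admissible costs form a subinterval of $(0,1]$ of length at least $a\rho(a)$, so the Mecke formula gives $\mathbb EN^-\ge x/C$.

The upper estimate gives $\mathbb E(N^-)^2\le\mathbb E(N^+)^2\le Cx$. Hence $\Pr\{N^-\ge1\}\ge x/C$, and (4.5) follows. □

### 4.2. Three consequences

Let

$$\ell\le s\le L\le n/C_0,\qquad w_*=C_*s\sqrt{L/n}.$$

An event is *likely* if it fails with probability at most $n^Ce^{-L}$. We choose $C_*$ and then $C_0$ after the other constants of this subsection. We take them so large that (4.1) is likely, $w_*\le s$, and $P\le n$ in every use of (4.3). The next two lemmas hold simultaneously for all $\lambda$ in the grid $\Lambda\cap\frac1n\mathbb Z$.

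Put $B=3K$, $z_i=a_0B^{-i}$, $w_0=2s$ and $w_{i+1}=2z_i$. Let $I\le\ell$ be the least index with $2z_I\le w_*$.

**Lemma 4.3.** *For a constant $M_0$, it is likely that there are positive integers $x_0,\dots,x_I$, with sum at most $M_0L$, that have the following property. With $P_{-1}=0$ and $P_i=x_i/z_i^2$, for every $i$ the items $j\notin S(\lambda)$ satisfying*

$$z_i/2<a_j\le z_i,\qquad P_{i-1}<p_j\le q_j\le P_i\tag{4.6}$$

*weigh more than $w_i$ in total.*

*Proof:* Choose $x_0,x_1,\dots$ successively, each as small as possible, and let $M=\lfloor M_0L\rfloor$. If the construction fails, stop at the index where the sum would pass $M$, and give the last term the value that makes the sum $M+1$.

On the weight classes $(z_i/2,z_i]$ up to that index, define $P'=(x_i-1)/z_i^2$ and $P''=P_{i-1}$. Let both be zero elsewhere. By minimality,

$$N^-(P')\le N^+(P'')+\sum_i2w_i/z_i\le N^+(P'')+4s/a_0+4BI.$$

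Here $V(P')\ge\frac38(M-I)$ and $V(P'')\le\frac38(M+1)/B^2$.

Apply Proposition 4.1 with $u=M/(20K^2)$ to all possible sequences, of which there are at most $e^{2\sqrt{M\ell}}$. If $M_0$ is large, it is likely that all of them satisfy $N^-(P')\ge0.3M/K$ and $N^+(P'')\le0.1M/K$. This contradicts the display. □

The Fourier method in the next proof was used for integrality gaps in [6]. Here we cannot assume that the weights are independent.

**Lemma 4.4.** *For constants $C_1$ and $M_1$, the following is likely. Let $w_*/4\le w\le2s$, and let $z$ be the power of two with $C_1sz\le w<2C_1sz$. Then some set $H$ disjoint from $S(\lambda)$ satisfies*

$$w\le a(H)\le w+1/n,\qquad M_0L/z^2<p_j\le q_j\le M_1L/z^2\quad(j\in H).$$

*In particular, if $X\supseteq S(\lambda)$ is disjoint from $H$, then*

$$f(X\cup H)\le f(X)+\lambda w+Cs^2L/(nw).\tag{4.7}$$

*Proof:* Take $C_1\ge2/a_0$, so that $z\le a_0$. Let $\mathcal P$ consist of the items outside $S(\lambda)$ with weights in $(z/2,z]$ and with $p_j,q_j$ in the stated range. By Proposition 4.1, it is likely that $|\mathcal P|\ge M_1L/(4K)$, provided that $M_1$ is large.

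Let $\eta=1/(600K^2)$, and let $\|\cdot\|$ denote the distance to the nearest integer. For $\xi\ge1/(4z)$, the set $\{a\in(z/2,z]\mid\|\xi a\|\le2\eta\}$ has measure at most $34\eta z$. By (4.2), it is likely that it contains the weights of at most $M_1L/(8K)$ items of $\mathcal P$, for all such $\xi\le2n^4$ in $\eta\mathbb Z$. Consequently, for every real $\xi\in[1/(2z),n^4]$, at least half of $\mathcal P$ satisfies $\|\xi a_j\|>\eta$.

Form $H$ by selecting each item of $\mathcal P$ independently with probability $\tau=(w+1/(2n))/a(\mathcal P)$. Then $\tau|\mathcal P|\ge C_1s$, and $\tau\le1/2$ if $M_1$ is large in terms of $C_1$. Let $\zeta=a(H)-w-1/(2n)$, with variance $\sigma^2$, and let $\varphi(\xi)=\mathbb E\,e^{2\pi i\xi\zeta}$. We have $|\varphi(\xi)|\le\exp(-\tau\sum_{j\in\mathcal P}\|\xi a_j\|^2)$ and

$$\mathbb E(1-2n|\zeta|)_+=\frac1{2n}\int\left(\frac{\sin(\pi\xi/2n)}{\pi\xi/2n}\right)^2\varphi(\xi)\,d\xi.$$

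We split the integral into three ranges.

- For $|\xi|\le1/(2z)$, we have $|\varphi|\le e^{-\sigma^2\xi^2}$. Since $z/\sigma\to0$ and $n\sigma\to\infty$, the central limit theorem and dominated convergence give the contribution $(1+o(1))/(\sigma\sqrt{2\pi})$.
- For $1/(2z)\le|\xi|\le n^4$, we have $|\varphi|\le e^{-\eta^2C_1s/2}\le n^{-6}$ if $C_1$ is large.
- The range $|\xi|>n^4$ contributes $O(n^{-2})$.

As $\sigma=O(\sqrt n)$, the integral is positive, and $H$ exists. Inequality (4.7) follows from Lemma 2.1(c). □

A *family of size parameter $\sigma\ge1$* is one of the following:

- the family of all sets $D$ with $e(D)\le\sigma^2$;
- the family of all unions of sets $D_i$ with $a(D_i)\le v_i$ and $e(D_i)\le g_i$, for given numbers $v_i,g_i>0$ with $\sum_i(v_ig_i)^{1/3}\le\sigma$.

**Lemma 4.5.** *Such a family $\mathcal D$ satisfies $\Pr\{|\mathcal D|>e^{C(\sigma+u)}\}\le e^{-u}$. If $\delta=\infty$, then $\mathbb E|\mathcal D|^q\le e^{C_q\sigma}$ for every positive integer $q$.*

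*Proof:* Put $\omega_j=e_j/\sigma$ in the first case, and $\omega_j=\min_i(v_ig_i)^{1/3}(a_j/v_i+e_j/g_i)$ in the second. Every member has $\omega(D)\le2\sigma$, so

$$|\mathcal D|\le e^{2\sigma}\prod_j(1+e^{-\omega_j}).$$

Since $a\,da\,dp=da\,de$, the region $\{\omega\le v\}$ has $V\le\sigma v^2$ for $v\ge1$. Apply (4.2) to these regions for $v=1,2,\dots$, with $u+v$ in place of $u$. This gives $\sum_je^{-\omega_j}\le C(\sigma+u)$ with probability at least $1-e^{-u}$.

For $\delta=\infty$, the exponential formula for Poisson processes gives

$$\mathbb E\prod_j(1+e^{-\omega_j})^q\le\exp\Big(2^q\,\mathbb E\sum_je^{-\omega_j}\Big)\le e^{C_q\sigma}.\qquad\square$$

### 4.3. Size of the tree

**Proposition 4.6.** *Let $\sigma=\sqrt{sL}$. There is a list of at most $n^Ce^{C\sigma}$ families of size parameter $C\sigma$, with multipliers and parameters fixed in advance, for which the following is likely. If no grid cell $(\lambda,\lambda+1/n]$ contains more than $s$ of the $\lambda_j$, then $\nu$ is at most $Cn$ times the total cardinality of these families.*

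*Proof:* Let $\lambda$ be the largest grid point with $\beta_0=b-a(S(\lambda))\ge s$. Then $\beta_0\le2s$. Write $S_{-1}=S(\lambda)$ and $\Phi=f(S_{-1})+\lambda\beta_0$. A branched node $(t,S)$ is determined by $t$ and $D=(S\triangle S_{-1})\cap[t]$. We show that $D$ belongs to one of the families.

*Case 1: $S$ omits an item of $S_{-1}\cap[t]$.* Take $H$ from Lemma 4.4 with $w=\beta_0$. The set $S_{-1}\cup H$ is feasible, precedes $S$, and costs at most $\Phi+CsL/n$. Lemma 2.1 gives

$$f(X)+\lambda(b-a(X))\ge\Phi+e(X\triangle S_{-1})/n\qquad\text{for every }X.$$

By Lemma 3.1, therefore, $e(D)\le C\sigma^2$.

*Case 2: otherwise.* We may assume that $D\neq\emptyset$, so $S=S_{-1}\cup D$. With the numbers of Lemma 4.3, put

$$S_i=S\cap S(\lambda+P_i/n),\qquad\beta_{i+1}=b-a(S_i)>0.$$

Let $i$ be the first index with $\beta_{i+1}>w_{i+1}$, or let $i=I$ if there is none. For $0\le h\le i$ we have $\beta_h\le w_h$, and so

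$$a(S_h\setminus S_{h-1})\le w_h,\qquad e(S_h\setminus S_{h-1})\le w_hP_h.\tag{4.8}$$

Let $Y=S\setminus S_i$, $\beta=\beta_{i+1}$ and $\beta'=\max\{\beta,w_*\}$. We claim that

$$a(Y)\le\beta',\qquad e(Y)\le Cs^2L/\beta'.\tag{4.9}$$

Only the second inequality needs proof, and we may assume that $Y\ne\emptyset$. By Lemma 4.3 and (4.8), some item $j$ satisfying (4.6) is not in $S$. Put $w=\max\{\beta-a_j,w_*/2\}$. The choice of $i$ gives $\beta'/2\le w\le\beta'$. The excess $w-(\beta-a_j)$ is at most $w_*$, and it is positive only if $\beta'=w_*$. Note that $nw_*=C_*^2s^2L/w_*$.

Take $H$ from Lemma 4.4 for this $w$. We have $\beta'\le2s$ if $i=0$, and $\beta'\le2Bz_i$ otherwise. Thus $z\le z_i$, and all items of $H$ have $p_j>P_i$. The set $X=S_i\cup\{j\}\cup H$ is feasible. It precedes $S$, because it strictly contains $S_i$ within the initial segment $S(\lambda+P_i/n)$. Since $q_ja_j\le M_0L/z_i$, Lemma 2.1(c) gives

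$$f(X)\le f(S_i)+\lambda\beta+Cs^2L/(n\beta').$$

On the other hand, the node fixes all of that initial segment, because $Y\ne\emptyset$. Lemma 2.1(b) therefore gives

$$\mathrm{LB}(t,S)\ge f(S_i)+\lambda\beta+e(Y)/n.$$

Now Lemma 3.1 proves (4.9).

Round $\beta'$ up to a power of two. Then (4.8) and (4.9) place $D$ in a family of size parameter at most

$$C(s^2L)^{1/3}+C\sum_{h=1}^Ix_h^{1/3}\le C\sigma.$$

There are at most $e^{C\sqrt{L\ell}}$ sequences $(x_h)$, and polynomially many choices of $\lambda$, $i$ and the rounded $\beta'$. □

**Theorem 4.7.** *In the model (1.1) with exactly $n\ge2$ items and $\delta>1/6$, there is a constant $C=C(\alpha,\delta)$ such that*

$$\Pr\{\nu>e^{CL}\}\le e^{-L}\qquad\text{for all }1\le m\le n\text{ and all }L\ge\log n.$$

*Proof:* Take $s=L\le n/C_0$. By (4.2), the condition on the cells fails with probability at most $Cne^{-L/K}$. Proposition 4.6 and Lemma 4.5, with $u=CL$, give $\Pr\{\nu>e^{CL}\}\le n^Ce^{-L/K}$. Condition on having $n$ items, and replace $L$ by a large multiple of itself. If this multiple exceeds $n/C_0$, or if $n$ is small, use $\nu\le2^{n+1}$. □

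### 4.4. Below the threshold

**Theorem 4.8.** *Let $0<\delta<1/6$ and fix $m$. For all but finitely many $\alpha$ in some nonempty open interval, the following holds with probability tending to one. Every algorithm that branches on variables, and closes nodes only by infeasibility, by $a(J_+)\ge b$ or by the bound (2.1), generates $2^{\Omega(n)}$ nodes.*

*Proof:* By the law of large numbers, the least value of $F(c(X))/k$ over the subsets of a group with weight at least $Ak$ tends to a continuous increasing function $\phi(A)$. For $A\le1/3$,

$$\phi(A)=\delta\log\big(1+3A^2/(2\delta)\big).$$

This is strictly concave for $\sqrt{2\delta/3}<A<1/3$. Hence some supporting line $g$, of slope $\lambda>0$, touches $\phi$ at two points $A_1<A_2$ and lies strictly below it in between. The line has finitely many points of contact, because interior ones correspond to roots of the piecewise quadratic equation $r=\lambda(1+\kappa(r)/\delta)$.

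Choose $A\in(A_1,A_2)$ such that $mA$ is not a sum of $m$ points of contact, and let $\alpha=2A$. By compactness,

$$\min\Big\{\sum_{i=1}^m\phi(A^i)\ \Big|\ \sum_{i=1}^m A^i\ge mA\Big\}>mg(A).$$

So with high probability the optimum exceeds $(g(A)+\eta)n$, for some $\eta>0$.

Take two sets that use weight $(A_1+o(1))k$ and $(A_2+o(1))k$, respectively, in every group, at asymptotically least cost. A suitable mixture of them has average weight $b+\varepsilon n$ and average cost $(g(A)+\lambda\varepsilon+o(1))n$. Forcing both sets to agree with any $\varepsilon n$ fixed variables changes weights and costs by at most $\varepsilon n$. Thus every node of depth at most $\varepsilon n$ is feasible and has

$$\mathrm{LB}\le\big(g(A)+(\lambda+1)\varepsilon+o(1)\big)n.$$

For small $\varepsilon$, none of these nodes can be closed. □

## 5. The linear objective

From now on $\delta=\infty$, so that $\lambda_j=\mu_j=r_j$. We first bound the second moment of $\nu$. It then remains to prove a nearly linear bound outside an event of superpolynomially small probability.

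### 5.1. The second moment

**Lemma 5.1.** *With exactly $n$ items, $\mathbb E\nu^2\le n^C$.*

*Proof:* Apply Proposition 4.6 with $s=\varepsilon_0L$, where $\varepsilon_0$ is a small constant and $C\ell\le L\le n/C_0$. The number of items in a cell is Poisson with mean at most $1/2$, so the condition on the cells is likely. Since $\sigma=\sqrt{\varepsilon_0}L$, Lemma 4.5 with $q=12$ and Markov's inequality give

$$\Pr\{\nu>e^{L/3}\}\le n^Ce^{-L}.$$

As $\nu\le2^{n+1}$, it now suffices to prove that $\Pr\{\nu>e^{n/(3C_0)}\}\le5^{-n}$.

Given $\varepsilon>0$, choose $\eta>0$ so small that the following holds with probability $1-5^{-n}$: for every $r$, at most $\varepsilon n$ items have $a_j<\eta$ or $|r_j-r|\le\eta$. This is possible because every such set of items lies in one of $O(\eta^{-2})$ fixed regions of area $O(\eta)$.

Suppose that a branched node has $2\varepsilon n$ zeros up to some position $i$ and $2\varepsilon n$ ones after it. In its linear programming solution, move weight $\varepsilon\eta n$ from ones with ratio above $r_i+\eta$ to those zeros, and round up at most three fractional entries. This saves at least $\varepsilon\eta^2n-3>0$, contrary to Lemma 3.1.

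Hence a branched node is specified by its depth, its first $\lceil2\varepsilon n\rceil$ zeros, and fewer than $2\varepsilon n$ later ones. For small $\varepsilon$, this gives fewer than $e^{n/(4C_0)}$ nodes. □

### 5.2. Localizing the search

We return to the Poisson model. Fix $\gamma>0$ and put

$$s=L=\ell^{1.01},\qquad w^*=\ell^{0.9},\qquad h=\ell^{0.51},\qquad\varepsilon=\ell^{-0.02},\qquad A=e^{\sqrt L}.$$

We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$". Such events are closed under polynomially many intersections.

A fixed region that contains $v$ items on average contains $O(v+L)$ items w.o.p., and at least $v/2$ if $v\ge L$. We use these facts for boxes in the coordinates $(a,r)$ and $(a,e)$. By the Mecke formula, estimates for a fixed $\lambda\in\Lambda$ also hold for all choices $\lambda=r_u\in\Lambda$.

The linear programming solution of a branched node is a pair $(X,t)$ with $X\subseteq[t-1]$ and *residual* $\beta=b-a(X)\in(0,a_t]$. Its value is $c(X)+r_t\beta$. By Lemma 3.1 the pair is *live*, meaning that no feasible set preceding $X$ costs less than this value. The items of $[t-1]\setminus X$ are its *zeros*. The *margin* of an item $j$ is $b-a(X\cap[j-1])-a_j$.

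A *frame* consists of an item $u$ with $r_u\in\Lambda$, a set $U\subseteq[u]$ with $\beta_u=b-a(U)>0$, and two numbers $W$ and $G$. There are two kinds.

- A *light frame* has a width $w\in[w_*,2w^*]$, with $\beta_u\le2w$, $W=\min\{w,1\}$ and $G=CL^3/w$. Its sets are $U\triangle D$ with $D\cap[u]=\emptyset$.
- In the *heavy frame*, $u$ is the last index with $a([u])<b$. Here $U=[u]$, $W=1$ and $G=CL^3/w^*$. Its sets are $U\triangle D$ with $D$ arbitrary.

In a frame we take $\lambda=r_u$ and $\Phi=c(U)+r_u\beta_u$. Each of its sets $X=U\triangle D$ satisfies

$$n(c(X)-\Phi)=e(D)+nr_u(a(X)-b).\tag{5.1}$$

**Lemma 5.2.** *W.o.p. there are $\ell^{O(1)}$ frames with the following property. For all but $O(n\ell)$ branched nodes, the pair $(X,t)$ has $X=U\triangle D$ in one of these frames, with*

$$t>u,\qquad|D|=O(L),\qquad e(D)+n(r_t-r_u)\beta\le G.\tag{5.2}$$

*If the frame is light, the node has depth at least $u$. If it is heavy, the least element $j_0$ of $D$ satisfies $a((j_0,u])\ge w^*-2$.*

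*Proof:* The last expression in (5.2) is $n$ times the difference between the value of the pair and $\Phi$. We use two facts.

First, apply Lemma 4.4 at the grid point just below $r_j$. For $w_*/4\le y\le2L$, some set of items after $j$ has weight at least $y$ and cost at most $r_jy+CL^3/(ny)$. We call this *filling $y$ after $j$*.

Second, a set $D$ with $a(D)=O(y)$ and $e(D)=O(L^3/y)$ has $O(L)$ items. Indeed, $O(L)$ of them have $a_j>y/L$ or $e_j>L^2/y$, and the remaining box has area $L$. Similarly, $e(D)=O(L^2)$ implies $|D|=O(L)$.

*Some zero has margin above $w^*$.* The first zero $j_0$ then has margin $g\ge w^*-1$. Use the heavy frame, and let $y=\min\{g,L\}$. Choose $i\ge j_0$ with $b-a([i])\in[y-1,y]$, and fill this amount after $i$. The resulting set precedes $X$ and costs at most $\Phi+CL^3/(ny)$. This proves the last inequality in (5.2). Since $a(D)=O(g)$, we also get $|D|=O(L)$.

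*All zeros have margin at most $w^*$.* Let $w$ be the least number $2^iw_*$, $i\ge0$, that bounds these margins. Let $\Gamma_w$ be the path that takes an item exactly when its margin exceeds $w$, and stops when its residual is at most $2w$.

The set $X$ follows $\Gamma_w$ until its own residual first drops to $2w$ or below, say at item $u$. Put $U=X\cap[u]$. If no such $u$ exists, or if the node has depth below $u$, then the node lies on $\Gamma_w$. This accounts for $O(n\ell)$ nodes.

For $w_*\le y\le4w^*$, put $\rho(y)=CL/(n\min\{y,1\}^2)$. W.o.p.,

$$\text{in every subinterval of }\Lambda\text{ of length }\rho(y),\text{ the items with }a_j\le y/4\text{ weigh more than }2y.\tag{5.3}$$

While its residual exceeds $4w^*$, the path $\Gamma_w$ takes every item. While its residual lies in $(y,2y]$ with $y\ge2w$, it takes every item of weight at most $y/4$. By (5.3), such a stage covers a range of ratios of length at most $\rho(y)$. The path therefore ends at a ratio below $\lambda_++o(1)$.

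The pair $(u,U)$ is either the end of $\Gamma_w$ or leaves it by taking an item of weight between half the residual and the residual. In a stage $(y,2y]$, this requires $y<2$ and $a_u\le2y$, which allows $O(L)$ items. So there are $O(L\ell)$ frames for each $w$.

It remains to bound the value. If $r_t\le r_u+\rho(w)$, the last expression in (5.2) is at most $2nw\rho(w)\le G$. Otherwise, (5.3) gives a zero $j>u$ with $a_j\le w/4$ and $r_j\le r_u+\rho(w)$. If its margin is below $w/4$, then all later margins are below $w/2$. If also $w>w_*$, the minimality of $w$ gives an earlier zero of margin above $w/2$, and we take that zero as $j$.

Take $(X\cap[j-1])\cup\{j\}$, and fill after $j$ the larger of its margin and $w/4$. An excess arises only for $w=w_*$, and costs $O(w_*)=O(L^3/(nw_*))$. The resulting set precedes $X$. Writing $x$ for the fractional solution $(X,t)$, we obtain

$$\sum_{i>j}(r_i-r_j)a_ix_i\le CL^3/(nw).$$

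Replacing $j$ by $u$ increases the left side by at most $2w\rho(w)$. This proves the last inequality in (5.2), and $a(D)\le2w$ gives $|D|=O(L)$. □

### 5.3. Separation and completion

Put

$$\Delta=\frac1{nW},\qquad M=\lceil nW^2/A^4\rceil,$$

and let $b_u$ be $\beta_u$ rounded up to a multiple of $\Delta$. The constructions below depend on a frame only through its kind and $u,w,b_u$. We treat these as fixed, and take a union bound over their polynomially many values. Define the *signed weight* and the *deficit* of $D$ by

$$\bar a(D)=a(D\setminus[u])-a(D\cap[u]),\qquad\operatorname{def}(D)=b_u-\bar a(D).$$

Given the ratios, the weights are independent, with densities proportional to $a$ on $(0,\min\{1,1/r_j\}]$. Divide each such interval, from the top down, into cells whose endpoints have quotient $1+1/A$. An item is *tiny* if the lower endpoint of its cell is below $W/A$.

The *coarse data* are the ratios, the cells, and the exact weights of the tiny items. Let $a_j^*$ be the exact weight of a tiny item, and the lower endpoint of the cell for any other item. A star indicates a quantity computed from the $a^*_j$. Given the coarse data, the weights that are not tiny are independent and have densities at most $2A^2/W$.

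Let $Q$ be the set of items with $e_j^*\le G$ and $a_j^*\le3W$, restricted to $j>u$ in a light frame. Since $GW=O(L^3)$, w.o.p. $|Q|\le\ell^4$. Also, w.o.p. $Q$ has at most $2\sqrt L$ tiny items, because their expected number is at most $\ell^4/A$.

**Lemma 5.3.** *Let $\mathcal F$ be a family of at most $M$ subsets of $Q$, determined by the coarse data and by independent randomness. W.o.p. every interval of length $\Delta$ contains the signed weights of at most $A^3$ of its members.*

*Proof:* We may assume that $M\ge2$. Let $v=\lceil\sqrt L\rceil$. More than $A^3$ members would have more than $2^v$ distinct restrictions to the items that are not tiny. An affine space of dimension $v$ contains at most $2^v$ vertices of the cube (compare [18]). So there would be members $D_0,\dots,D_v$ with affinely independent restrictions and with $|\bar a(D_i)-\bar a(D_0)|\le\Delta$.

For a fixed such tuple, choose $v$ coordinates on which the differences have a nonzero determinant, and condition on the other weights. The determinant is an integer, so the probability of these inequalities is at most $(4\Delta A^2/W)^v$. Summing over $M^{v+1}$ tuples gives at most $M(8/A^2)^v\le2ne^{-L}$. □

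Call $y$ *admissible* if the frame is heavy and $y=h$, or if the frame is light and $y$ is a power of two in $[W\ell^{-0.07},3w]$. Put

$$\Xi(y)=(L/\varepsilon)\max\{y,h^2/y\}.$$

Note that $\Xi(y)\ge1/W$. Let $R$ contain each item independently with probability $\varepsilon$. The first step of the next proof adapts an idea of Lueker [16].

**Lemma 5.4.** *Let $y$ be admissible. Let $\mathcal F$ be a family of subsets of $Q\setminus R$, each with $\operatorname{def}^*\in[y,2y]$, determined by $R$, the ratios and the coarse data outside $R$. W.o.p., if $|\mathcal F|=M$, then there are $D\in\mathcal F$ and $Z\subseteq R\setminus[u]$ with*

$$\operatorname{def}(D)\le a(Z)\le\operatorname{def}(D)+\Delta,\qquad e(Z)\le C\,\Xi(y).$$

*Proof:* Let $\Omega$ be the union of the intervals $[\operatorname{def}(D),\operatorname{def}(D)+\Delta]$. Then $\Omega\subseteq[0.9y,3y]$, and Lemma 5.3 gives $|\Omega|\ge W/A^7$. Condition on the ratios and on the weights outside $R$.

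Put $z=\min\{a_0,y/(4h)\}\le W$. W.o.p. the set $R\setminus[u]$ contains three disjoint pools:

1. at least $L$ items with weights in $(z/2,z]$ and prices at most $CL/(\varepsilon z^2)$;
2. at least $L$ items with weights in $(z/4,z/2]$ and the same bound on prices;
3. at least $Ly/z$ items with weights in $(z/2,z]$ and prices at most $CLy/(\varepsilon z^3)$.

All these items have $r_jz\le1$. Given the pools, their weights are independent, and in pools 1 and 3 the densities lie between $4/(3z)$ and $8/(3z)$.

Go through pool 1 as long as $|\Omega|<z/16$. For a new weight $a$,

$$\mathbb E|\Omega\cap(\Omega-a)|\le8|\Omega|^2/(3z)\le|\Omega|/6.$$

With probability at least $2/3$, therefore, $|\Omega\cup(\Omega-a)|\ge\frac32|\Omega|$. When this happens, keep the item and replace $\Omega$ by the union. W.o.p. we reach $|\Omega|\ge z/16$ after keeping $O(\sqrt L)\le h$ items. Now $\Omega\subseteq[y/2,3y]$, and each of its points can be moved into the original set by adding some kept weights.

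Translate $(z/2,z]$ by the successive partial sums of pool 2. The first $O(y/z)\le L$ translates cover $\Omega$, so one of them meets $\Omega$ in measure at least $z^2/(Cy)$. Each item of pool 3, added to that partial sum, lands in $\Omega$ with probability at least $z/(Cy)$. W.o.p. one of them does.

This produces $Z$. It has weight at most $3y$ and uses one item of pool 3. Hence $e(Z)\le CLy/(\varepsilon z^2)\le C\,\Xi(y)$. □

### 5.4. Size of the tree

A set $D\subseteq Q$ is a *candidate* if $|D|\le CL$, $e^*(D)\le G$, and

- in a light frame, $\operatorname{def}^*(D)\ge0$;
- in the heavy frame, $|\bar a^*(D)|\le2$ and the least element $j_0$ of $D$ satisfies $a^*((j_0,u])\ge w^*/2$.

All the sets $D$ in Lemma 5.2 are candidates. Divide the candidates into at most $\ell^4$ *classes* according to $\lfloor We^*(D)\rfloor$. Order subsets of $Q$ by the precedence of $U\triangle D$. The classes and their orders are determined by the coarse data.

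**Lemma 5.5.** *W.o.p., only the first $\lceil n^\gamma M\rceil$ members of a class can come from live pairs with $t>u$.*

*Proof:* Let $D_0$ be the next member of a class, and let $g/W$ be the lower end of the range of $e^*$ in that class. For all but $n^{\gamma/2}$ of the earlier members $D$, we construct a set $D'\subseteq Q$ that comes before $D_0$, differs from $D$ in $O(\ell^{0.99})$ items, and satisfies

$$\operatorname{def}^*(D')\in[y,2y],\qquad e^*(D')\le g/W-\ell^{0.1}\Xi(y)\tag{5.4}$$

for some admissible $y$.

*Light frame.* The first difference $j$ between $D$ and $D_0$ lies in $D$. The set $D$ is determined by $j\in Q$ and $Y=D\setminus[j]$. Discard $D$ if $a^*(Y)e^*(Y)\le\ell^{2.99}$. Such sets $Y$ lie in $O(\ell)$ families of size parameter $o(\ell)$. By the moment bound of Lemma 4.5, w.o.p. at most $n^{\gamma/2}$ sets $D$ are discarded.

Otherwise, delete from $D$ the $\lceil\varepsilon|Y|\rceil$ items of $Y$ with largest $a^*$, and the $\lceil\varepsilon|Y|\rceil$ items of $Y$ with largest $e^*$. The result still comes before $D_0$. Its starred deficit is at most $3w$ and at least

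$$\varepsilon a^*(Y)\ge\varepsilon\ell^{2.99}/G\ge w\ell^{-0.06}/C.$$

So it lies in $[y,2y]$ for an admissible $y$. The decrease in $e^*$ is at least

$$\varepsilon e^*(Y)\ge\varepsilon\ell^{2.99}/a^*(Y)\ge\ell^{2.95}/(2y).$$

Since $y=O(\ell^{0.9})$, we have $\Xi(y)=O(\ell^{2.83}/y)$, and (5.4) follows.

*Heavy frame.* Discard $D$ if $e^*(D)\le\ell^{1.99}$. Lemma 4.5 bounds the number discarded, as before.

Otherwise, arrange $D$ so that all partial sums of its starred signed weights lie in $[-3,3]$. Cut this sequence into $\lceil1/\varepsilon\rceil$ runs of $O(\varepsilon L)$ items each. Delete from $D$ the run with largest $e^*$, and also $j_0$. This decreases $e^*$ by at least $\ell^{1.97}/2$ and leaves $|\bar a^*|\le9$.

Let $j_1\ge j_0$ be the last index with $a^*((j_1,u])\ge w^*/2$. W.o.p. the interval $(j_1,u]$ has $O(L)$ items, all of price $O(L)$, and so it lies in $Q$. The current set $U\triangle D$ has $O(L)$ items after $j_1$, of starred weight at least $w^*/2-9$. Remove the heaviest of them until the starred deficit first reaches $h$. This takes $O(hL/w^*)$ items and increases $e^*$ by $O(hL)$.

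Since $\Xi(h)=\ell^{1.54}$, we obtain (5.4) with $y=h$. The new set $U\triangle D'$ contains $[j_0]$, so $D'$ comes before the original $D$.

*Completion.* The map $D\mapsto D'$ is at most $|Q|^{O(\ell^{0.99})}=n^{o(1)}$ to one. For some $y$, we therefore have at least $n^{\gamma/2}M$ distinct sets $D'$. Each is disjoint from $R$ with probability at least $(1-\varepsilon)^{CL}=n^{-o(1)}$. Take $n$ independent copies of $R$. W.o.p. one copy is disjoint from at least $M$ of the sets $D'$.

For every copy $R$ and every $g,y$, let $\mathcal F$ consist of the first $M$ subsets of $Q\setminus R$ that satisfy (5.4), or of all of them if there are fewer. Each of these polynomially many families meets the hypotheses of Lemma 5.4. For the copy just found, $|\mathcal F|=M$ and every member comes before $D_0$.

Lemma 5.4 gives a feasible set $X'=(U\triangle D'')\cup Z$, with $D''\in\mathcal F$ and $a(X')-b\le2\Delta$. Adding items preserves precedence, so $X'$ precedes the sets belonging to $D_0$ and to all later members. By (5.1) and (5.4),

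$$n(c(X')-\Phi)\le g/W-\ell^{0.1}\Xi(y)+G/A+C\,\Xi(y)+2r_u/W<g/W.$$

A pair from this class with $t>u$ has value at least $\Phi+g/(nW)$. Hence neither $D_0$ nor a later member comes from a live pair. □

**Theorem 5.6.** *For the linear objective in the model (1.1), with exactly $n$ items and any fixed $0<\alpha<1$, the algorithm DEPTH_FIRST satisfies $\mathbb E\nu=n^{1+o(1)}$.*

*Proof:* Consider a frame from Lemma 5.2. Split the initial segments in Lemma 5.5 into families of at most $M$ sets, and apply Lemma 5.3 to each. W.o.p. every interval of length $\Delta$ then contains the residuals $\beta$ of at most $n^{2\gamma}$ sets $X$ from live pairs. These residuals lie in $(0,2W]$.

If $i\Delta<\beta\le(i+1)\Delta$ with $i\ge1$, then (5.2) gives $n(r_t-r_u)\le nGW/i$. This leaves $O(L+nGW/i)$ choices of $t$. For $i=0$ there are at most $2n$ choices. As $2W/\Delta\le2n$, the number of live pairs in the frame is at most

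$$n^{2\gamma}\Big(2n+C\sum_{i=1}^{2n}(L+nGW/i)\Big)=n^{1+2\gamma}\ell^{O(1)}.$$

The nodes that share a pair $(X,t)$ lie along the run of consecutive ones that ends at $t-1$. In a light frame, at most $|D|+1=O(L)$ of them have depth at least $u$.

In the heavy frame, suppose that the run is longer than $n^\gamma$. Only $O(L)$ of its items come after $u$, so every zero lies at least $n^\gamma/2$ positions before $u$. W.o.p. each zero then has price at least $n^\gamma/C$, and hence has $e_j\le G$ and $a_j\le n^{-\gamma/2}$. W.o.p. this box contains at most $\ell^{0.1}$ items. The zeros determine the pair, so these pairs account for at most $2n\cdot2^{\ell^{0.1}}$ nodes.

Altogether $\nu\le n^{1+4\gamma}$ w.o.p., and this remains true with exactly $n$ items. Lemma 5.1 and the Cauchy–Schwarz inequality give $\mathbb E\nu\le n^{1+4\gamma}+o(1)$ for every $\gamma>0$. Conversely, on a feasible instance the first descent alone has at least $b$ nodes. □

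### 5.5. The packing form

The algorithm of Horowitz and Sahni maximizes $c(X)$ subject to $a(X)\le b$. It orders the items by decreasing ratio, first takes the next item if it fits, then omits it, and prunes by the linear programming bound.

**Theorem 5.7.** *For independent uniform weights and profits on $(0,1]$, and $b=\alpha n/2$ with fixed $0<\alpha<1$, this algorithm generates $n^{1+o(1)}$ nodes in expectation.*

*Proof:* Put $S(\lambda)=\{j\mid r_j\ge\lambda\}$ and $p_j=q_j=n|r_j-\lambda|$, and reverse the inequalities between ratios and between objective values. Lemma 3.1 is unchanged. In (5.1), the loss in profit becomes $e(D)+nr_u(b-a(X))$. If the free items run out, we use $t=n+1$ and $r_t=0$. The proofs above then apply with three changes.

First, (4.3) now requires $P\le n\min\Lambda$. This changes only $C_*$ and $C_0$.

Second, weights are approached from below. Lemma 4.4 uses the target interval $[w-1/n,w]$, and Lemma 5.1 rounds down. The number $b_u$ is rounded down, and Lemma 5.4 uses the intervals $[\operatorname{def}(D)-\Delta,\operatorname{def}(D)]$. A light candidate is allowed $\operatorname{def}^*\ge-\Delta$, which is negligible against every admissible $y$.

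Third, we filled more than the residual in two places: in (4.9) when $\beta'=w_*$, and in Lemma 5.2 when $w=w_*$. No competing solution is needed there now. Every later item has price at most $n\lambda$, and the remaining weight is $O(w_*)$. The required bound $O(nw_*)=O(s^2L/w_*)$ therefore holds automatically. □
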